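# Rigidity of Generalized D-Gap Functions for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

We determine which regularizing functions $\phi$ give a generalized D-gap function without spurious stationary points. We work in $\mathbb R^n$, $n\ge2$, under the standard smoothness, positivity, and uniform strong convexity conditions on $\phi$. For any fixed pair of parameters, we show that stationary points are solutions for all continuously differentiable strongly monotone problems if and only if $\phi(x,y)$ depends only on $y-x$. Every other $\phi$ produces spurious strict local minimizers for problems on unit balls, with bounded condition number and arbitrarily large modulus. For general variational inequalities, a nonconstant continuously differentiable inner mapping must in addition be a positive homothety. If only the stationary points in a connected open set $\Omega$ matter, the suitable functions $\phi$ are characterized by inviscid Burgers equations with positive nonincreasing speed. It follows that some $\phi$ excludes spurious stationary points in $\Omega$ for all continuously differentiable monotone problems if and only if $\Omega$ is bounded.

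## 1. Introduction

The variational inequality problem (VIP) is a standard model for equilibria in traffic networks, mechanics, and economics [1]. Given a nonempty closed convex set $K\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, it asks for $x\in K$ with
$$\langle F(x),y-x\rangle\ge0,\qquad\forall y\in K.\tag{1}$$

Two well-known extensions are the general VIP [2], which involves an inner mapping $f:\mathbb R^n\to\mathbb R^n$, and the mixed VIP, which involves a proper lower semicontinuous convex function $j$. We treat them together and look for $x$ with $f(x)\in\operatorname{dom}j$ and
$$\langle F(x),y-f(x)\rangle+j(y)-j(f(x))\ge0,\qquad\forall y\in\mathbb R^n.\tag{2}$$
When $j$ is the indicator function of $K$, we speak of the problem *on $K$*. If also $f$ is the identity, this is (1).

Gap functions turn such problems into minimization problems. Fukushima [3] introduced the regularized gap function, and Wu et al. [4] replaced its quadratic term by an abstract function $\phi$. For (2) this gives
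$$G_\alpha(x)=\max_y\{\langle F(x),f(x)-y\rangle+j(f(x))-j(y)-\alpha\phi(f(x),y)\}.\tag{3}$$
With $\nabla_1,\nabla_2$ denoting partial gradients, the usual conditions on $\phi$ are the following.

(C1) $\phi\in C^1(\mathbb R^n\times\mathbb R^n)$.

(C2) $\phi\ge0$.

(C3) For some $\lambda>0$ and all $x,y,z$,
$$\phi(x,y)-\phi(x,z)\ge\langle\nabla_2\phi(x,z),y-z\rangle+\lambda\|y-z\|^2.$$

(C4) $\phi$ vanishes exactly on the diagonal.

(C5) The mappings $\nabla_2\phi(x,\cdot)$ have a common Lipschitz constant.

The generalized D-gap function of Peng [5] and Yamashita et al. [6] is
$$H_{\alpha\gamma}=G_\alpha-G_\gamma,\qquad0<\alpha<\gamma.\tag{4}$$
The term $j(f(x))$ is cancelled in (4), so $H_{\alpha\gamma}$ is finite everywhere. Its zeros are the solutions. Error bounds for such functions were studied in [7–11], and recent variable-metric work is found in [12].

A descent method can only be expected to reach a stationary point. Yamashita et al. [6] proved for (1) that a stationary point of $H_{\alpha\gamma}$ with positive definite Jacobian $F'(x)$ is a solution, provided that
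$$\nabla_1\phi(x,y)=-\nabla_2\phi(x,y),\qquad\forall x,y.\tag{b}$$
Assumption (b) says that $\phi$ is a function of $y-x$. Zhang et al. [11] use (C1)–(C5) alone for their error bounds, and add (b) for their descent method for the general VIP. For the single gap function $G_\alpha$, with $f$ the identity, it is known that (b) can be relaxed to
$$\langle\nabla_1\phi(x,y)+\nabla_2\phi(x,y),y-x\rangle\ge0;\tag{5}$$
see [13]. For merely monotone problems, the D-gap methods of [14, 15] deal with spurious stationary points by changing the parameters.

This raises the question of how much freedom the abstract function really offers. Can a Bregman distance or a point-dependent metric be used in (4)? Can a well-chosen $\phi$ make up for an inner mapping, or for the lack of strong monotonicity? The results above give sufficient conditions, and we know of no earlier necessary ones.

We answer these questions for $n\ge2$, assuming (C1)–(C4) and continuously differentiable $F$ and $f$. In Section 3 we prove the converse of the theorem of [6]: for nonconstant $f$, its conclusion forces (b) and forces $f$ to be a positive homothety (Theorem 8). Under two further regularity assumptions, we also find the exact condition number at which problems of large modulus begin to have spurious stationary points (Theorem 6). In Section 4 we classify the pairs $(\phi,f)$ that have no spurious stationary points in a given domain, both for positive definite and for positive semidefinite Jacobians (Theorem 11). New functions $\phi$ appear precisely when the domain is bounded (Theorem 12).

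## 2. Preliminaries

Throughout, $n\ge2$, the parameters $0<\alpha<\gamma$ are fixed, $\phi$ satisfies (C1)–(C4), and $F$ and $f$ are of class $C^1$. We write $H=H_{\alpha\gamma}$ and denote by $N_K$ the normal cone of $K$. Positive definite and semidefinite matrices need not be symmetric. The mapping $F$ has *modulus* $\beta$ if $\langle F(x)-F(x'),x-x'\rangle\ge\beta\|x-x'\|^2$ for all $x,x'$.

A *domain* is a nonempty connected open set. A *smooth convex body* is a compact convex set with nonempty interior and a unique supporting hyperplane at each boundary point.

A stationary point or local minimizer of $H$ is *spurious* if it does not solve (2). We call $(\phi,f)$ *exact on* a domain $\Omega$ if, for all $F$ and $j$, there is no spurious stationary point $x\in\Omega$ with $F'(x)$ positive definite. We call it *monotone-exact on* $\Omega$ if the same holds with $F'(x)$ positive semidefinite.

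Put
$$\Phi(x,y)=\phi(f(x),y),\qquad p=\nabla_y\Phi,\qquad P=-\nabla_x\Phi.$$
The function $\Phi$ is minimal on the graph of $f$, so $p=P=0$ there. By (C3),
$$\Phi(x,y)\ge\lambda\|y-f(x)\|^2,\qquad\langle p(x,y)-p(x,z),y-z\rangle\ge2\lambda\|y-z\|^2.\tag{6}$$
In particular, $p\ne0$ off the graph.

When $x$ is fixed, we omit it from $\Phi$, $p$, and $P$. With two points $y,z$ we then associate the vectors
$$e=y-z,\qquad q=\gamma p(z)-\alpha p(y),\qquad v=\alpha P(y)-\gamma P(z).\tag{7}$$
The pair $(y,z)$ is *admissible* at $x$ if $y\ne z$ and $\langle q,e\rangle\ge0$. It is *balanced* if $y\ne z$ and $\langle q,e\rangle=0$.

The first lemma is standard for (1); see [6]. We include the proof for (2).

**Lemma 1.** *Let*
$$W_\alpha(x,w)=\min_\xi\{\langle w,\xi\rangle+j(\xi)+\alpha\Phi(x,\xi)\},$$
*and let $\pi_\alpha(x,w)$ be the minimizer. Then $W_\alpha\in C^1$, $\nabla_wW_\alpha=\pi_\alpha$, and $H(x)=(W_\gamma-W_\alpha)(x,F(x))$. For $y=\pi_\alpha(x,F(x))$ and $z=\pi_\gamma(x,F(x))$, one has*
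$$\nabla H(x)=v-F'(x)^Te,\qquad\langle q,e\rangle\ge0.\tag{8}$$
*Moreover, $H\ge0$, and $x$ solves (2) $\iff z=f(x)\iff H(x)=0$.*

*Proof.* By strong convexity, the minimizer $\pi=\pi_\alpha(x,w)$ exists, is unique, and is characterized by
$$-w-\alpha p(x,\pi)\in\partial j(\pi).\tag{9}$$
If $\pi'=\pi_\alpha(x',w')$, then monotonicity of $\partial j$ and (6) give
$$2\alpha\lambda\|\pi'-\pi\|\le\|w'-w\|+\alpha\|p(x',\pi)-p(x,\pi)\|.$$
Hence $\pi_\alpha$ is continuous. The increment $W_\alpha(x',w')-W_\alpha(x,w)$ lies between the increments of $(x,w)\mapsto\langle w,\xi\rangle+\alpha\Phi(x,\xi)$ for $\xi=\pi'$ and for $\xi=\pi$. Therefore $W_\alpha\in C^1$, with $\nabla_wW_\alpha=\pi$ and $\nabla_xW_\alpha=-\alpha P(x,\pi)$.

The expression for $H$ follows from (3), and the chain rule gives its gradient. The inequality in (8) is monotonicity of $\partial j$ applied to (9) for $\alpha$ and $\gamma$.

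Finally, (2) means $-F(x)\in\partial j(f(x))$. By (9), this is equivalent to $y=f(x)$ and also to $z=f(x)$. The remaining claims follow from
$$(\gamma-\alpha)\Phi(z)\le H(x)\le(\gamma-\alpha)\Phi(y),$$
which is obtained by testing each minimum with the other minimizer. □

**Lemma 2.** *Every admissible pair satisfies*
$$0<\alpha\langle p(y),e\rangle\le\gamma\langle p(z),e\rangle,\qquad\Phi(y)>\Phi(z)>0.\tag{10}$$

*Proof.* By (6) and admissibility, $\alpha\langle p(z),e\rangle<\alpha\langle p(y),e\rangle\le\gamma\langle p(z),e\rangle$. Thus $\langle p(z),e\rangle>0$. This gives $z\ne f(x)$ and, by convexity, $\Phi(y)>\Phi(z)$. □

Our main tool is the support function of the sublevel sets. For $r>0$ and $u\ne0$, let
$$B_r(x)=\{y:\Phi(x,y)\le r\},\qquad h_r(x,u)=\max_{y\in B_r(x)}\langle u,y\rangle.$$
The maximizer $Y=Y_r(x,u)$ is unique. It is characterized by
$$\Phi(x,Y)=r,\qquad u=\nu\,p(x,Y)\ \text{ for some }\nu>0.\tag{11}$$
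Every $y\ne f(x)$ is such a maximizer, with $r=\Phi(x,y)$, $u=p(x,y)$, and $\nu=1$.

**Lemma 3.** *The function $h_r$ is continuous on $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ and of class $C^1$ in $x$, with*
$$\nabla_xh_r(x,u)=\nu P(x,Y).\tag{12}$$

*Proof.* By (6), $Y$ is locally bounded in $(x,u)$. The conditions $\Phi=r$ and $p/\|p\|=u/\|u\|$ pass to limits. Hence $Y$, $\nu$, and $h_r$ are continuous.

Fix $u$ and $r$. By (11), $Y(x)$ maximizes the concave function $\langle u,\cdot\rangle-\nu(x)\Phi(x,\cdot)$ over $\mathbb R^n$. Comparison with $Y(x')$ yields
$$h_r(x',u)-h_r(x,u)\le\nu(x)\,[\Phi(x,Y(x'))-\Phi(x',Y(x'))].$$
Exchanging $x$ and $x'$ gives a lower bound. Both bounds equal $\langle\nu(x)P(x,Y(x)),x'-x\rangle+o(\|x'-x\|)$. □

## 3. Rigidity of D-Gap Functions on the Whole Space

In this section we construct spurious points and deduce that (b) is necessary. We begin by showing that every admissible pair comes from an actual problem.

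**Proposition 4.** *Let $(y,z)$ be admissible at $\bar x$, and let $K$ be a closed convex set with $y,z\in K$ and $q\in N_K(y)$. Such a set can always be chosen to be a half-space. For the problem on $K$, the following hold.*

*(i) The point $\bar x$ is a spurious stationary point for an affine mapping $F$ whose Jacobian $M$ satisfies*
$$\langle M\xi,\xi\rangle=\frac{\langle v,e\rangle}{\|e\|^2}\|\xi\|^2\quad\forall\xi,\qquad\|M\|=\frac{\|v\|}{\|e\|}.\tag{13}$$

*(ii) For each $\varepsilon>0$, the point $\bar x$ is a spurious strict local minimizer for a $C^1$ mapping $\tilde F$ with $\sup_x\|\tilde F'(x)-M\|\le\varepsilon$.*

*Proof.* If $q\ne0$, the half-space $\{\xi:\langle q,\xi-y\rangle\le0\}$ has the required properties. If $q=0$, any half-space containing $y$ and $z$ has them.

(i) Define
$$M^T=\frac{\langle v,e\rangle I+ve^T-ev^T}{\|e\|^2},\qquad F(x)=-\gamma p(\bar x,z)+M(x-\bar x).$$
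Then $M^Te=v$. The skew matrix $ve^T-ev^T$ has squared norm $\|v\|^2\|e\|^2-\langle v,e\rangle^2$, which gives (13). By (9), the two minimizers at $\bar x$ are $y$ and $z$. Thus $\nabla H(\bar x)=0$ by (8). Lemmas 1 and 2 show that $\bar x$ is not a solution.

(ii) Let $H$ belong to the mapping $F$ just defined, and set
$$\omega(t)=t+\max_{\|x-\bar x\|\le t}\|\nabla H(x)\|,\qquad\rho(x)=\int_0^{\|x-\bar x\|}\min\{\omega(t),\tfrac12\varepsilon\|e\|\}\,dt.$$
Since $\omega$ is continuous and $\omega(0)=0$, the function $\rho\ge0$ is of class $C^1$. Near $\bar x$,
$$H(x)\ge H(\bar x)-\rho(x)+\tfrac12\|x-\bar x\|^2.\tag{14}$$
Put $\tilde F=F-2\rho\,e/\|e\|^2$. Then $\|\tilde F'-M\|\le\varepsilon$. Also $\tilde F(\bar x)=F(\bar x)$, so $\bar x$ is still not a solution.

The gradient $\nabla_w(W_\gamma-W_\alpha)$ is continuous and equals $-e$ at $(\bar x,F(\bar x))$. By the mean value theorem, the D-gap function of $\tilde F$ satisfies
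$$\tilde H(x)=H(x)+(2+o(1))\rho(x)\qquad(x\to\bar x).$$
With (14), this gives $\tilde H(x)\ge\tilde H(\bar x)+\frac12\|x-\bar x\|^2$ near $\bar x$. □

*Example 5.* Let $n=2$, $\alpha=1$, $\gamma=2$, let $f$ be the identity, and take
$$\phi(x,y)=\tfrac12(1+x_1^2)\|y-x\|^2,\qquad K=\{\xi:3\xi_2-\xi_1\le13\},$$
$$F(x)=(x_1-7x_2-1,\ 7x_1+x_2-23).$$
Then $F$ has modulus $1$. At $\bar x=(1,0)$ one finds $y=(2,5)$, $z=(1,4)$, and $v=(8,-6)=F'(\bar x)^Te$. Hence $\nabla H(\bar x)=0$, although $H(\bar x)=22$.

To measure this obstruction, let $\delta\in[0,1]$ be the least constant such that
$$\operatorname{dist}\big(P(x,y),\mathbb R_+p(x,y)\big)\le\delta\|P(x,y)\|,\qquad\forall x,y.$$
We will use the dual formula for the distance to a cone:
$$\operatorname{dist}(P,\mathbb R_+p)=\max\{-\langle P,\xi\rangle:\|\xi\|\le1,\ \langle p,\xi\rangle\ge0\}.\tag{15}$$

**Theorem 6.** *(i) Suppose that $\kappa\delta>1$. For every smooth convex body $K_0$ and every $\beta_0>0$, there is a problem on a translate of $K_0$ with a spurious stationary point, in which $F$ is affine, has a modulus $\beta\ge\beta_0$, and is $\kappa\beta$-Lipschitz. If $F$ is only required to be $C^1$ instead of affine, the point can be made a strict local minimizer.*

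*(ii) Suppose that each $P(x,\cdot)$ is $\Lambda$-Lipschitz and vanishes only at $f(x)$. If $F$ has modulus $\beta$ and is $L$-Lipschitz, and*
$$\beta>\delta L+(1+\delta)\alpha\Lambda,\tag{16}$$
*then $H$ has no spurious stationary point, whatever $j$ is.*

*Proof.* (i) By the definition of $\delta$ and (15), there are $\bar x$, $z\ne f(\bar x)$, and a unit vector $e_0$ such that
$$\langle p(z),e_0\rangle>0,\qquad-\langle P(z),e_0\rangle>\|P(z)\|/\kappa>0.$$
Here the first inequality has been made strict by a small change of $e_0$. Put $y_t=z+te_0$. As $t\downarrow0$, the vectors (7) satisfy
$$q_t\to(\gamma-\alpha)p(z),\qquad v_t\to-(\gamma-\alpha)P(z).$$
So $(y_t,z)$ is admissible for small $t$. The modulus $\beta_t=\langle v_t,e_0\rangle/t$ in (13) tends to infinity, while $\|M_t\|/\beta_t$ tends to a number less than $\kappa$.

Let $\zeta_t$ maximize $\langle q_t,\cdot\rangle$ over $K_0$, and put $K_t=K_0+y_t-\zeta_t$. Then $y_t\in K_t$ and $q_t\in N_{K_t}(y_t)$. It remains to arrange that $z\in K_t$.

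Along some sequence $t\downarrow0$, the points $\zeta_t$ converge to a boundary point $\zeta$ with outer normal $p(z)$. The ray $\{\zeta-se_0:s>0\}$ meets the interior of $K_0$. Otherwise, separation would give an outer normal $u\ne0$ at $\zeta$ with $\langle u,e_0\rangle\le0$, contrary to smoothness. Hence, for a fixed $s>0$ and all small $t$ in the sequence, $\zeta_t-se_0\in K_0$. By convexity $\zeta_t-te_0\in K_0$, which means $z\in K_t$. Now apply Proposition 4, with $t$ small and then $\varepsilon$ small.

(ii) Let $x$ be stationary, and take $y,z$ from Lemma 1. Then
$$F'(x)^Te=v=\alpha(P(y)-P(z))-(\gamma-\alpha)P(z).\tag{17}$$
This gives $(\gamma-\alpha)\|P(z)\|\le(L+\alpha\Lambda)\|e\|$. If $e\ne0$, then Lemma 2 and (15) give $-\langle P(z),e\rangle\le\delta\|P(z)\|\|e\|$. Taking the inner product of (17) with $e$, we obtain
$$\beta\|e\|^2\le\alpha\Lambda\|e\|^2+\delta(L+\alpha\Lambda)\|e\|^2,$$
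contrary to (16). Therefore $e=0$ and $P(z)=0$, so $z=f(x)$. □

Under the assumptions of (ii), the critical condition number for problems of large modulus is thus exactly $1/\delta$.

The case $\delta=0$ means only that $P$ is a nonnegative multiple of $p$ at each point. The next result shows that the multiplier is then constant.

**Proposition 7.** *Let $f$ be nonconstant. Then $\delta=0$ if and only if $\phi$ satisfies (b) and $f(x)=ax+c$ for some $a>0$ and $c\in\mathbb R^n$.*

*Proof.* The stated conditions give $P=ap$, and hence $\delta=0$.

Conversely, let $\delta=0$. By (11) and (12), $\nabla_xh_r(x,u)$ is a multiple of $u$. Therefore
$$h_r(x,u)=k_r(\langle x,u\rangle,u),\qquad\text{where }k_r(s,u)=h_r(su/\|u\|^2,u).\tag{18}$$
The function $k_r$ is continuous for $u\ne0$.

We claim that $k_r(\cdot,u)$ is convex. Given $s,s'\in\mathbb R$, choose $u'$ linearly independent of $u$, which is possible since $n\ge2$. There is an $x$ with $\langle x,u\rangle=s$ and $\langle x,u'\rangle=s'$. Convexity of the support function $h_r(x,\cdot)$ gives
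$$k_r\Big(\frac{s+s'}2,\frac{u+u'}2\Big)\le\frac12k_r(s,u)+\frac12k_r(s',u').$$
Letting $u'\to u$ proves midpoint convexity, and continuity proves the claim. By (18), $h_r(\cdot,u)$ is convex on $\mathbb R^n$.

From (6) we have
$$0\le h_r(x,u)-\langle u,f(x)\rangle\le\|u\|\sqrt{r/\lambda}.\tag{19}$$
Letting $r\downarrow0$, we see that $\langle u,f(x)\rangle$ is convex in $x$ and depends only on $\langle x,u\rangle$. The same holds for $-u$, so $f$ is affine, say $f(x)=Ax+c$. Moreover, $A^Tu$ is a multiple of $u$ for every $u$. Hence $A=aI$ for some $a\in\mathbb R$.

The middle term in (19) is now a bounded convex function on $\mathbb R^n$, so it is constant. Thus $\nabla_xh_r(x,u)=au$. By Lemma 3 and the remark after (11), $P=ap$ everywhere. Since $\delta=0$ and $f$ is nonconstant, $a>0$. Finally, $P=ap$ reads
$$-a\nabla_1\phi(f(x),y)=a\nabla_2\phi(f(x),y),$$
which is (b) because $f$ is onto. □

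We can now prove the rigidity theorem.

**Theorem 8.** *Let $n\ge2$, let $\phi$ satisfy (C1)–(C4), and let $f\in C^1$ be nonconstant. Fix $0<\alpha<\gamma$ and a smooth convex body $K_0$. The following are equivalent.*

*(i) $\phi$ satisfies (b), and $f(x)=ax+c$ with $a>0$.*

*(ii) $(\phi,f)$ is exact on $\mathbb R^n$.*

*(iii) For some $\beta_0>0$, no problem on a translate of $K_0$ with affine $F$ of modulus $\beta_0$ has a spurious stationary point.*

*(iv) For some $\beta_0>0$, no problem on a translate of $K_0$ with Lipschitz $F\in C^1$ of modulus $\beta_0$ has a spurious strict local minimizer.*

*If (i) fails, the counterexamples to (iii) and (iv) can be chosen with a condition number bounded independently of $\beta_0$, $K_0$, $\alpha$, and $\gamma$.*

*Proof.* The implication (i)⇒(ii) is the argument of [6]. Here $v=-aq$, so at a stationary point (8) gives $\langle F'(x)e,e\rangle=-a\langle q,e\rangle\le0$. Positive definiteness forces $e=0$. Then $0=v=-a(\gamma-\alpha)p(z)$, and hence $z=f(x)$.

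Clearly (ii) implies (iii) and (iv). If (i) fails, then $\delta>0$ by Proposition 7. Theorem 6(i), with $\kappa=2/\delta$, then shows that (iii) and (iv) fail and proves the last assertion. □

When $f$ is the identity, each of these counterexamples has a unique solution, by strong monotonicity. The local minimizers in (iv) are then not global minimizers.

*Example 9.* The smoothness of $K_0$ and the restriction $n\ge2$ cannot be omitted. Let $f$ be the identity. For real $x,y$, put
$$d=y-x,\qquad\omega(d)=\frac{d|d|}{1+|d|},\qquad\rho(x)=\tfrac14\tanh x,\qquad\phi_0(x,y)=\tfrac12d^2+\rho(x)\omega(d).$$
Since $\omega'$ is $2$-Lipschitz, $p_0=\partial_2\phi_0$ has slopes in $[\frac12,\frac32]$ as a function of $y$. It vanishes at $d=0$. Hence $\phi(x,y)=\sum_i\phi_0(x_i,y_i)$ satisfies (C1)–(C5). Since $\partial_1\phi_0+\partial_2\phi_0=\rho'\omega$, it satisfies (5) but not (b).

For $d\ne0$ and $\tilde\rho=\rho(x)\operatorname{sign}d$, we have
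$$\frac{p_0}{\omega}=1+\frac{1+2\tilde\rho}{|d|}-\frac{\tilde\rho}{1+|d|}.$$
On each side of $d=0$, this decreases to $1$ as $|d|$ increases. So $-\partial_1\phi_0=\mu p_0$, where $\mu=1-\rho'\omega/p_0\in(\frac34,1)$ decreases with $|d|$ on each side.

If $K$ is a box, the subproblems separate and $q_ie_i\ge0$ for each $i$. When $e_i\ne0$, the proof of Lemma 2 applies to the $i$th coordinate and shows that $z_i$ lies strictly between $x_i$ and $y_i$. Together with (10) for that coordinate, this gives $v_ie_i\le0$. As in Theorem 8, every stationary point with positive definite Jacobian is a solution. For $n=1$, this covers all closed convex sets.

For $n\ge2$, Theorem 8 shows that the same $\phi$ fails on balls. Thus (5) cannot replace (b) for D-gap functions. This $\phi$ also satisfies the assumptions of Theorem 6(ii), with $\Lambda=2$ and $0<\delta\le\frac13$.

## 4. Classification of D-Gap Functions on a Domain

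In this section only the stationary points in a domain $\Omega$ are considered. The proof of Proposition 7 used arbitrarily distant points $x$, so a different argument is needed. We first study a single point $x$.

**Proposition 10.** *Suppose that $x$ is not a spurious stationary point of any problem on a half-space with affine strongly monotone $F$. Then there is a continuous nonincreasing function $m_x:(0,\infty)\to(0,\infty)$ such that*
$$P(x,y)=m_x(\Phi(x,y))\,p(x,y),\qquad\forall y\ne f(x).$$

*Proof.* By Proposition 4,
$$\langle v,e\rangle\le0\quad\text{for every admissible pair at }x.\tag{20}$$

*Step 1: $P$ is a positive multiple of $p$.* Let $z\ne f(x)$. Take $K=\{\xi:\langle p(z),\xi-z\rangle\le0\}$ and $F(\xi)=-\gamma p(z)+\xi-x$. Both minimizers at $x$ equal $z$, so $x$ is not a solution and $\nabla H(x)=-(\gamma-\alpha)P(z)$. Hence $P(z)\ne0$.

If $\langle p(z),e_0\rangle>0$, then $(z+te_0,z)$ is admissible for small $t>0$. Dividing (20) by $t$ and letting $t\downarrow0$ gives $\langle P(z),e_0\rangle\ge0$. By (15), $P(z)=\mu(z)p(z)$ with $\mu(z)>0$. The function $\mu$ is continuous on $\mathbb R^n\setminus\{f(x)\}$.

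*Step 2: balanced pairs.* For a balanced pair,
$$\langle v,e\rangle=(\mu(y)-\mu(z))\,\gamma\langle p(z),e\rangle.\tag{21}$$
By (20) and Lemma 2, such a pair satisfies
$$\mu(y)\le\mu(z),\qquad\Phi(y)>\Phi(z).\tag{22}$$
Let $z\ne f(x)$, and let $\tau\ne0$ be orthogonal to $p(z)$. Put $e_s=\tau+sp(z)$. As $t\downarrow0$,
$$\langle\gamma p(z)-\alpha p(z+te_s),e_s\rangle\to(\gamma-\alpha)s\|p(z)\|^2.$$
For small $t$, the left side therefore has opposite signs at $s=\pm1/k$. The intermediate value theorem provides points
$$y_k=z+t_k(\tau+s_kp(z)),\qquad t_k\downarrow0,\quad s_k\to0,\tag{23}$$
such that each pair $(y_k,z)$ is balanced.

*Step 3: $\mu$ is constant on level sets.* Put $\theta(z)=(z-f(x))/\|z-f(x)\|$. Along each ray from $f(x)$, the function $\Phi$ increases strictly from $0$ to $\infty$. Let $\Phi(y_0)=\Phi(z_0)=r>0$, and assume first that $\theta(y_0)\ne-\theta(z_0)$. Define
$$S=\{z:\Phi(z)\ge r,\ \mu(z)\le\mu(z_0)\},\qquad\chi(z)=\langle\theta(z),\theta(y_0)\rangle.$$
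The set $S$ is closed and contains $z_0$. For $N\ge1$, the coercive function $J_N=N(\Phi-r)-\chi$ has a minimizer $z_N$ on $S$.

By (22), the points (23) built at $z_N$ belong to $S$. Using both $\tau$ and $-\tau$, we find that $\langle\nabla J_N(z_N),\tau\rangle=0$ for all $\tau\perp p(z_N)$. Hence $\nabla\chi(z_N)$ is a multiple of $p(z_N)$. It is also orthogonal to $z_N-f(x)$, because $\chi$ is constant on rays. Since $\langle p(z_N),z_N-f(x)\rangle>0$, we conclude that $\nabla\chi(z_N)=0$. This means $\theta(z_N)=\pm\theta(y_0)$.

The inequality $J_N(z_N)\le J_N(z_0)<1$ excludes the minus sign and gives $r\le\Phi(z_N)\le r+2/N$. Thus $z_N\to y_0$, so $y_0\in S$ and $\mu(y_0)\le\mu(z_0)$. Exchanging the two points gives equality. If $\theta(y_0)=-\theta(z_0)$, we compare both points with a third point of the level set, which exists since $n\ge2$.

Consequently $\mu=m_x(\Phi)$ for a positive function $m_x$. Restriction to a ray shows that $m_x$ is continuous.

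*Step 4: monotonicity.* Let $0<r_0<r_1$, and let $r$ be the largest number in $[r_0,r_1]$ with $m_x(r)\le m_x(r_0)$. If $r<r_1$, choose $z$ with $\Phi(z)=r$. By (22), the points (23) eventually satisfy $r<\Phi(y_k)<r_1$ and $m_x(\Phi(y_k))\le m_x(r)$. This contradicts the choice of $r$. Hence $m_x(r_1)\le m_x(r_0)$. □

This leads to the full classification.

**Theorem 11.** *Let $n\ge2$, let $\phi$ satisfy (C1)–(C4), let $f\in C^1$, and let $\Omega$ be a domain. The following are equivalent.*

*(i) $(\phi,f)$ is exact on $\Omega$.*

*(ii) No problem on a half-space with affine strongly monotone $F$ has a spurious stationary point in $\Omega$.*

*(iii) For some continuous nonincreasing $m:(0,\infty)\to(0,\infty)$,*
$$\nabla_x\Phi+m(\Phi)\nabla_y\Phi=0,\qquad x\in\Omega,\ y\ne f(x).\tag{24}$$

*(iv) For some such function $m$ and some compact convex sets $C_r$,*
$$B_r(x)=m(r)x+C_r,\qquad x\in\Omega,\ r>0.\tag{25}$$

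*The functions $m$ in (iii) and (iv) coincide. The pair $(\phi,f)$ is monotone-exact on $\Omega$ if and only if these conditions hold with $m$ strictly decreasing. In particular, neither property depends on $\alpha$ and $\gamma$.*

*Proof.* Clearly (i) implies (ii). Assume (ii). Proposition 10 and Lemma 3 give
$$\nabla_xh_r(x,u)=m_x(r)u,\qquad x\in\Omega.\tag{26}$$
Let $x,x'$ lie in an open ball contained in $\Omega$, and choose $u\ne0$ orthogonal to $x'-x$. By (26), $h_r(x+tu,u)=h_r(x'+tu,u)$ for small $|t|$. Differentiation at $t=0$ gives $m_x(r)=m_{x'}(r)$. Since $\Omega$ is connected, $m_x$ does not depend on $x$. This proves (iii).

By Lemma 3, (24) holds if and only if $h_r(x,u)-m(r)\langle x,u\rangle$ is independent of $x\in\Omega$ for all $r$ and $u$. This expression is the support function of $B_r(x)-m(r)x$. Hence (iii) and (iv) are equivalent, with the same $m$.

Assume (iii). Let $x\in\Omega$ be a spurious stationary point, and take $y,z$ from Lemma 1. Then $z\ne f(x)$, so $P(z)\ne0$. By (8), this rules out $e=0$. The pair is therefore admissible, and (8) and (10) give
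$$\begin{aligned}\langle F'(x)e,e\rangle&=m(\Phi(y))\,\alpha\langle p(y),e\rangle-m(\Phi(z))\,\gamma\langle p(z),e\rangle\\&\le\big[m(\Phi(y))-m(\Phi(z))\big]\,\gamma\langle p(z),e\rangle\le0.\end{aligned}$$
So $F'(x)$ is not positive definite, which proves (i). If $m$ is strictly decreasing, the last inequality is strict and $(\phi,f)$ is monotone-exact.

Conversely, a monotone-exact pair is exact and so satisfies (iii). Suppose that $m$ is constant on an interval $[r_0,r_1]$ with $0<r_0<r_1$. Fix $x\in\Omega$ and $z$ with $\Phi(z)=r_0$. For large $k$, the balanced pair $(y_k,z)$ from (23) has $\langle v,e\rangle=0$, by (21). Proposition 4 then makes $x$ a spurious stationary point for an affine mapping with skew Jacobian. This contradicts monotone-exactness. □

In each pair of variables $(x_i,y_i)$, equation (24) is an inviscid Burgers equation with speed $m(\Phi)$. Sets of the form $(1-t)x+tC$ are the forward balls of the Funk metric of a convex body $C$; see [16]. That metric suggested the construction in the next theorem.

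**Theorem 12.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a domain.*

*(i) If $(\phi,f)$ is exact on $\Omega$, then $f(x)=ax+c$ on $\Omega$, where $a=m(0+)\in(0,\infty)$.*

*(ii) If, in addition, $\Omega$ is unbounded, then $m\equiv a$ and (b) holds on $f(\Omega)\times\mathbb R^n$. Hence no pair is monotone-exact on an unbounded domain.*

*(iii) If $\Omega$ is bounded, there is $\phi\in C^\infty$ satisfying (C1)–(C5) such that $(\phi,\mathrm{id})$ is monotone-exact on $\Omega$ for all $0<\alpha<\gamma$. This $\phi$ violates (b) whenever $x\in\Omega$ and $y\ne x$.*

*Proof.* (i) Fix $x_0\in\Omega$. By (25),
$$B_r(x)=B_r(x_0)+m(r)(x-x_0).\tag{27}$$
By (6), $B_r(x)$ shrinks to $\{f(x)\}$ as $r\downarrow0$. Hence $m(r)(x-x_0)\to f(x)-f(x_0)$ for all $x\in\Omega$. Since $m$ is positive and nonincreasing, the claim follows.

(ii) Let $r<r'$ and $\xi\in C_r$. The inclusion $B_r(x)\subset B_{r'}(x)$ gives
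$$(m(r)-m(r'))x\in C_{r'}-\xi,\qquad\forall x\in\Omega.$$
The right side is bounded, so $m(r)=m(r')$. With $m\equiv a$ and $f'=aI$, equation (24) becomes (b). The last statement follows from Theorem 11.

(iii) Using a cutoff function, choose $\varepsilon\in(0,1]$ and a $C^\infty$ mapping $\sigma:\mathbb R^n\to\mathbb R^n$ with $\|\sigma\|\le\frac1{10}$ everywhere and $\sigma(x)=\varepsilon x$ on $\Omega$. Let $\eta(r)=r/(1+r)$. If $r=\frac12\|\xi\|^2$, then $\|\xi\|\le(1+r)/\sqrt2$, and therefore
$$\eta'(r)\|\xi\|\le1,\qquad|\eta''(r)|\,\|\xi\|^3\le1.\tag{28}$$
Consider the equation
$$\xi=y-x+\eta\big(\tfrac12\|\xi\|^2\big)\sigma(x).\tag{29}$$
Its right side is a contraction in $\xi$. So (29) has a unique solution, which is $C^\infty$ in $(x,y)$ by the implicit function theorem. Put $\phi(x,y)=\frac12\|\xi\|^2$. Conditions (C1), (C2), and (C4) are immediate.

To check (C3) and (C5), write $r=\phi(x,y)$ and let dots denote derivatives in $y$ along a unit vector $u$. Put $D=1-\eta'(r)\langle\xi,\sigma\rangle$, so that $D\in[\frac9{10},\frac{11}{10}]$. Differentiating (29) gives
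$$\dot\xi=u+\eta'\dot r\sigma,\qquad D\dot r=\langle\xi,u\rangle,\qquad D\ddot r=\|\dot\xi\|^2+\eta''\langle\xi,\sigma\rangle\dot r^2.$$
By (28),
$$|\dot r|\le\tfrac{10}9\|\xi\|,\qquad\|\dot\xi-u\|\le\tfrac19,\qquad|\eta''\langle\xi,\sigma\rangle\dot r^2|\le\tfrac{10}{81}.$$
Thus $\frac{54}{81}\le D\ddot r\le\frac{110}{81}$, and so $\frac12\le\ddot r\le2$. This proves (C3) and (C5).

For $x\in\Omega$, the definition reads
$$\phi=\tfrac12\|y-m(\phi)x\|^2,\qquad m(r)=1-\frac{\varepsilon r}{1+r}.$$
Differentiation gives $D\nabla_2\phi=\xi$ and $D\nabla_1\phi=-m(\phi)\xi$. Hence (24) holds with a strictly decreasing function $m:(0,\infty)\to(0,1)$, and Theorem 11 applies. Since $m<1$, (b) fails for $y\ne x$. □

Part (iii) concerns stationary points in $\Omega$ only. It does not assert that a descent method started in $\Omega$ stays there.

Finally, we show that nonquadratic Bregman distances fail even locally. This is different from the spurious stationarity of Bregman proximal methods in [17], which arises at the boundary of the domain of the generating function.

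**Corollary 13.** *Let $n\ge2$, let $g\in C^2(\mathbb R^n)$ be strongly convex, and let*
$$\phi(x,y)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle.$$
*If $g$ is not a quadratic polynomial, then every nonempty open set contains a spurious stationary point of $H_{\alpha\gamma}$ for some problem (1) with $K$ a half-space and $F$ affine and strongly monotone.*

*Proof.* The function $\phi$ satisfies (C1)–(C4). If the conclusion fails, Theorem 11 gives (24) on some open ball $\Omega$, that is,
$$\nabla^2g(x)(y-x)=m(\phi(x,y))\nabla_2\phi(x,y),\qquad x\in\Omega,\ y\ne x.$$
By Theorem 12(i), $m\le m(0+)=1$. Integration along the segment from $x$ to $y$ yields
$$\int_0^{\phi(x,y)}m(r)\,dr=\tfrac12\langle\nabla^2g(x)(y-x),y-x\rangle.\tag{30}$$
Since $m>0$, each $B_r(x)$ is an ellipsoid with center $x$. Comparing centers in (27) gives $m\equiv1$. Then (30) shows that $g$ is quadratic, a contradiction. □
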